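# Quickest Search for Correlated Nodes: A Counterexample and a Short Proof of a Corrected Optimality Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $n$ nodes is measured one node at a time, with the goal of naming $p$ of the $m$ nodes that generate correlated data. Heydari and Tajer stated that their adaptive search asymptotically minimizes the average delay whenever the log-likelihood ratios converge completely. This paper shows that the statement is false in that generality: for a Gaussian mixture kernel, round-robin sampling beats both their search and their lower bound. A corrected theorem is then proved by a short counting argument. It assumes fixed $n$, $m$, and $p$, a kernel with consistent marginals, streams that advance only when measured, and complete convergence at each node. With a threshold raised by a lower-order term, the search meets the error constraint and has the stated delay. This holds for arbitrary kernels when each node is weighted by its own log-likelihood ratio, and for finite mixtures of kernels with independent nodes when the original weights are used. The delay is asymptotically optimal under one additional condition on exchanging two nodes. The condition holds for independent nodes with temporal dependence and for a class of correlated kernels.**

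***Index Terms*—Active sampling, asymptotic optimality, complete convergence, correlation, quickest search.**

## I. Introduction

Locating a group of correlated sources in a network is a basic task in surveillance and fault localization. When measurements are costly, they should be chosen adaptively and stopped early. Heydari and Tajer [1] formalized this task as finding $p$ members of an unknown set of $m$ correlated nodes, out of $n$, with error probability at most $\alpha$. Their main result [1, Theorem 3] rests on a converse and an error bound [1, Theorems 1 and 2]. It states that, as $\alpha\to0$, their search attains the smallest possible average delay, namely $D|\log\alpha|(1+o(1))$ with

$$D\triangleq\min\left\{\frac{p}{I_1},\ \frac{n-m}{I_0}\right\}. \tag{1}$$

Here $I_1$ and $I_0$ are the information rates inside and outside the correlated set.

This result cannot be proved at its printed strength, because it is false (Theorem 4). We give a short proof of a corrected version, in the model made precise in Section II and under the complete convergence already assumed in [1]. There are three changes.

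1. The converse receives one additional hypothesis, called the swap condition. Theorem 4 shows that this hypothesis cannot simply be dropped.
2. The threshold is raised by $O(\log|\log\alpha|)$. Proposition 1 shows that the printed threshold can violate the error constraint.
3. The node weights of [1] are retained for finite mixtures of kernels with independent nodes. For other kernels, we weight each node by its own log-likelihood ratio (LLR). We do not know whether this change is necessary under the swap condition.

The results on side information in [1, Section V] are not addressed.

Related studies follow two directions. The first concerns independent streams of independent and identically distributed (i.i.d.) samples, and descends from Chernoff [2]. Cohen and Zhao [3] obtained the constant (1) for $p=m$ with a rule that ranks the streams by their LLRs. Their analysis is organized around three last-passage times. The study in [4] analyzes stopping on a gap between ordered LLRs. The work in [5] treats ranking rules under more general sampling constraints, by proving consistency and then showing that the statistics stay close to one another. The argument closest to ours is that of Xing and Fellouris [6], who stop each stream at fixed thresholds and add up the resulting sample sizes.

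The second direction allows dependence, either under full sampling [7] or under active sampling [1], [8]. Our counterexample exploits a parameter shared by the correlated nodes. A parameter shared by the normal processes is exploited in [9].

Our delay analysis applies stream-by-stream accounting, as in [6], to a rule that has no fixed threshold for any individual stream. One integrable random variable bounds how far any LLR ever moves in the wrong direction. The rank of a node then confines its LLR to an interval, and it remains to count visits to that interval. No last-passage time, moment generating function, or comparison with an optimal sampler is needed. Counting the atypical indices of a stream is familiar from bandit theory [10, Ch. 8]. The converse uses a standard change of measure [11], and the union bound over pairs of nodes follows [4].

## II. Problem Formulation

### A. Data Collection Model

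Fix integers $1\le p\le m<n$ and let $\mathcal N\triangleq\{1,\dots,n\}$. Node $i$ holds a stream $X_1^i,X_2^i,\dots$, and its $k$-th measurement reveals $X_k^i$. At time $t$ one node $\psi(t)$ is measured. It is chosen from the past observations and independent randomization. We denote the resulting filtration by $\{\mathcal F_t\}$ and the number of measurements of node $i$ up to time $t$ by $N_i(t)$.

### B. Data Model

An unknown set $\mathcal M\subset\mathcal N$ of size $m$ forms the correlated structure, and $\mathbb P_{\mathcal M}$ denotes the corresponding law. The streams outside $\mathcal M$ are i.i.d. with probability density function (pdf) $f_0$. They are independent of each other and of the streams in $\mathcal M$. The *kernel* is a known joint law $Q$ for $n$ streams, and the streams in $\mathcal M$ follow the corresponding marginal of $Q$.

Every finite set of samples is assumed to have a pdf under $Q$ that is positive on the same set as the product of copies of $f_0$. For $B\subseteq\mathcal N$ and $\mathbf k=(k_1,\dots,k_n)$, let $L(B;\mathbf k)$ be the LLR of $Q$ against this product for the samples $\{X_s^i: i\in B,\ s\le k_i\}$. It is zero if there are no such samples. We write $L_t(B)$ for its value at $k_i=N_i(t)$, and $S_i(k)$ for the LLR of the first $k$ samples of node $i$ alone. The selection probabilities cancel in likelihood ratios, so every strategy satisfies

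$$\frac{d\mathbb P_{\mathcal M}}{d\mathbb P_{\mathcal M'}}\bigg|_{\mathcal F_t}=e^{L_t(\mathcal M)-L_t(\mathcal M')}. \tag{2}$$

We call the kernel a *finite mixture* if $Q=\sum_\theta\pi_\theta Q^\theta$ for finitely many $\pi_\theta>0$, where the streams are mutually independent under each $Q^\theta$. The components must have pdfs as above, and may have dependence in time. A single component corresponds to independent nodes.

*Remark 1:* We have fixed two conventions. The pdfs of different sets of nodes are marginals of one law, and a stream advances only when measured. Algorithm 1 of [1] indexes samples by global time instead. The choice of clock is immaterial when the samples are i.i.d. given a common latent variable, as they are in both counterexamples.

### C. Problem Formulation

A strategy $\Phi$ consists of a selection rule, a stopping time $\tau$, and a decision $\delta\subset\mathcal N$ with $|\delta|=p$. As in [1], we set

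$$\mathsf{AD}(\Phi)\triangleq\mathbb E_{\mathcal M}\{\tau\},\qquad \mathsf{DE}(\Phi)\triangleq\max_{\mathcal M}\mathbb P_{\mathcal M}(\tau<\infty,\ \delta\not\subseteq\mathcal M).$$

The goal is to minimize $\mathsf{AD}$ over $\Gamma(\alpha)\triangleq\{\Phi:\mathsf{DE}(\Phi)\le\alpha\}$. Statements about delay hold for each $\mathcal M$, and we drop this subscript when it is clear.

Let $0<I_0,I_1<\infty$, and define

$$(G_i(k),J_i)\triangleq\begin{cases}(S_i(k),\,I_1)& i\in\mathcal M\\ (-S_i(k),\,I_0)& i\notin\mathcal M.\end{cases}$$

Our standing assumption is complete convergence at each node:

$$\sum_{k\ge1}\mathbb P\big(|G_i(k)-J_ik|>\epsilon k\big)<\infty\quad\text{for all } \mathcal M,\ i,\text{ and }\epsilon>0. \tag{3}$$

This is the hypothesis [1, (11)–(12)], restricted to sequences that measure a single node.

That hypothesis concerns samples taken wholly inside or wholly outside $\mathcal M$. To exclude a wrong answer, however, one must evaluate the likelihood of a set containing nodes of both kinds. Let $\mathcal M^{ij}\triangleq(\mathcal M\setminus\{i\})\cup\{j\}$. We say that the *swap condition* holds if, for all $\mathcal M$, $i\in\mathcal M$, and $j\notin\mathcal M$,

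$$\frac1t\max_{k_1+\dots+k_n\le t}\Big[L(\mathcal M;\mathbf k)-L(\mathcal M^{ij};\mathbf k)-I_1k_i-I_0k_j\Big]\to0 \tag{4}$$

in $\mathbb P_{\mathcal M}$-probability as $t\to\infty$. It says that the evidence against exchanging $i$ and $j$ grows no faster than the evidence supplied by these two nodes separately. We assume it only where stated.

## III. Quickest Search Algorithm

### A. Definitions

Each node carries a weight $w_t^i$. We analyze two configurations.

- *Local weights, arbitrary kernel.* Here $w_t^i\triangleq S_i(N_i(t))$, and we set $C\triangleq0$.
- *Original weights, finite mixture.* Here $C\triangleq-\log\min_\theta\pi_\theta$ and, as in [1, (15)],

$$w_t^i\triangleq\max_{B\subseteq\mathcal N\setminus\{i\}}\big[L_t(B\cup\{i\})-L_t(B)\big]. \tag{5}$$

The two coincide for independent nodes. The analysis uses only the following properties, which are immediate for local weights.

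*Lemma 1:* In both configurations and under any selection rule,

$$S_i(N_i(t))\le w_t^i\le S_i(N_i(t))+C. \tag{6}$$

Moreover, suppose that sampling continues forever. On the event that the nodes outside $\mathcal M$ are measured finitely often, almost surely (a.s.)

$$\zeta_t\triangleq\max_{i\ne\psi(t+1)}|w_{t+1}^i-w_t^i|\to0. \tag{7}$$

*Proof:* See Appendix D. ■

### B. Dynamic Node Selection

Rank the nodes so that $w_t^{(1)}\ge\dots\ge w_t^{(n)}$. Ties are broken by any rule, possibly random, that does not depend on the threshold. Let $\mathcal P(t)$ be the set of the $p$ highest-ranked nodes, and let $q\triangleq(n-m)/p$.

*1) Case 1: $qI_1\ge I_0$.* Draw $\psi(t+1)$ uniformly from $\mathcal P(t)$. In this case $D=p/I_1$.

*2) Case 2: $qI_1<I_0$.* Let $\psi(t+1)$ be the node of rank $m+1$. In this case $D=(n-m)/I_0$.

These are the rules of Algorithm 1 in [1]. The text of [1, (16)–(17)] defines $\mathcal P(t)$ differently, by maximizing $L_t(B)$ over sets of already measured nodes. We follow the algorithm. The counterexample of Theorem 4 applies to both versions.

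### C. Stopping Time and Decision Rule

For a threshold $\gamma>0$, set

$$\tau\triangleq\inf\{t:\ w_t^{(p)}-w_t^{(m+1)}\ge\gamma\},\qquad\delta\triangleq\mathcal P(\tau). \tag{8}$$

The threshold printed in [1] is

$$\gamma=\log\frac{p(\lceil n/m\rceil-1)}{\alpha}. \tag{9}$$

Our threshold is

$$\gamma=C+x,\quad\text{where } x>0 \text{ solves }\ m(n-m)(1+x)e^{-x}=\alpha. \tag{10}$$

Both are $|\log\alpha|+O(\log|\log\alpha|)$ as $\alpha\to0$.

## IV. Performance Analysis

We begin with the converse.

*Theorem 1:* If the swap condition holds, then as $\alpha\to0$,

$$\inf_{\Phi\in\Gamma(\alpha)}\mathsf{AD}(\Phi)\ge D|\log\alpha|(1+o(1)).$$

*Proof:* See Appendix A. ■

The error guarantee does not need the swap condition.

*Theorem 2:* In either configuration of Section III-A and under any selection rule, the rule (8) with threshold (10) satisfies $\mathsf{DE}(\Phi)\le\alpha$.

*Proof:* See Appendix B. ■

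The next result is the corrected form of the main theorem of [1].

*Theorem 3:* Assume (3). In either configuration of Section III-A, the search of Section III satisfies

$$\mathbb E\{\tau\}=D\gamma(1+o(1))\quad\text{as }\gamma\to\infty. \tag{11}$$

If the swap condition also holds, then for either threshold (9) or (10),

$$\mathbb E\{\tau\}=(1+o(1))\inf_{\Phi\in\Gamma(\alpha)}\mathsf{AD}(\Phi)\quad\text{as }\alpha\to0. \tag{12}$$

With threshold (10), the search is therefore both feasible and asymptotically optimal.

*Proof:* See Appendix C. ■

The following lemma supplies kernels to which all of these conclusions apply, with the original weights.

*Lemma 2:* Let $Q$ be a finite mixture whose components all satisfy (3) with the same pair $(I_0,I_1)$. Then $Q$ satisfies (3) and the swap condition.

*Proof:* See Appendix D. ■

In particular, for independent nodes, the identity (12) holds for Algorithm 1 of [1] under complete convergence alone. For a correlated example, let $f_0=N(0,1)$. Given a common fair sign $\Theta$, let the samples from $\mathcal M$ be i.i.d. $N(\Theta\mu,1)$ with $\mu\neq0$. Any two of them have covariance $\mu^2$, and Lemma 2 applies with $I_0=I_1=\mu^2/2$.

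## V. Counterexamples to the Original Statements

Without the swap condition, measurements of one correlated node can make it cheaper to rule out other nodes. As a result, Theorems 1 and 3 of [1] both fail.

*Theorem 4:* Suppose that $n<2m\min\{p,n-m\}$. There is a two-component Gaussian mixture kernel, with positively correlated nodes, that satisfies [1, (11)–(12)] for every sequence of nodes and has the following properties.

1. For some constant $c<D$, we have $\inf_{\Phi\in\Gamma(\alpha)}\mathsf{AD}(\Phi)\le c|\log\alpha|(1+o(1))$.
2. Under every selection rule, the stopping time (8) with weights (5) and threshold (9) satisfies $\mathbb E\{\tau\}\ge D|\log\alpha|(1+o(1))$.

If $n=2m$, the kernel can be chosen so that $c<2D/p$.

*Proof:* See Appendix E. ■

The choice $(n,m,p)=(6,3,2)$ gives an instance in Case 1, and $(3,2,2)$ gives one in Case 2. Taking $n=2m$ and $p$ large shows that the loss is not bounded by any universal factor.

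The error bound [1, Theorem 2] fails for a separate reason, even without correlation.

*Proposition 1:* For $n=5$ and $m=p=3$, there is a kernel with independent i.i.d. streams for which the search with threshold (9) has $\mathsf{DE}(\Phi)>\alpha$ for all sufficiently small $\alpha$.

*Proof:* See Appendix F. ■

## VI. Conclusion

The optimality theorem of [1] does not follow from its stated hypotheses. In the model of Section II, complete convergence suffices to achieve the delay $D|\log\alpha|(1+o(1))$, using local weights for arbitrary kernels or the original weights for finite mixtures. This delay is optimal under the swap condition. When that condition fails, a strategy that pools information across nodes can be strictly faster.

## Appendix A: Proof of Theorem 1

Since $I_1/p$ and $I_0/(n-m)$ are both at most $1/D$, every selection rule satisfies

$$\frac{I_1}{p}\sum_{i\in\mathcal M}N_i(t)+\frac{I_0}{n-m}\sum_{j\notin\mathcal M}N_j(t)\le\frac tD. \tag{13}$$

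Fix $0<\epsilon<1/2$ and $\Phi\in\Gamma(\alpha)$, and put $T=(1-2\epsilon)D|\log\alpha|$. Let $E$ be the event that all the maxima in (4), taken at $t=T$, are at most $\epsilon|\log\alpha|$. This event does not depend on $\Phi$, and $\mathbb P(E)\to1$.

Suppose that $E$ occurs, $\tau\le T$, and $\delta\subseteq\mathcal M$. Choose the least measured $i\in\delta$ and the least measured $j\notin\mathcal M$. By (13), $I_1N_i(\tau)+I_0N_j(\tau)\le T/D$. Hence the event

$$A_{ij}\triangleq\big\{\tau\le T,\ i\in\delta,\ L_\tau(\mathcal M)-L_\tau(\mathcal M^{ij})\le(1-\epsilon)|\log\alpha|\big\}$$

occurs. Under $\mathbb P_{\mathcal M^{ij}}$, declaring $i$ is an error, so (2) gives

$$\mathbb P_{\mathcal M}(A_{ij})\le\alpha^{-(1-\epsilon)}\,\mathbb P_{\mathcal M^{ij}}(A_{ij})\le\alpha^\epsilon.$$

Therefore

$$\mathbb P(\tau\le T)\le\mathbb P(E^c)+\alpha+m(n-m)\alpha^\epsilon\to0,$$

uniformly in $\Phi$. Thus $\mathbb E\{\tau\}\ge T(1-o(1))$, and we let $\epsilon\downarrow0$. ■

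## Appendix B: Proof of Theorem 2

Ville's inequality [12] states that a nonnegative martingale of mean one ever reaches $e^x$ with probability at most $e^{-x}$. The process $e^{-G_i(k)}$ is such a martingale in the filtration of stream $i$ alone. Hence

$$U_i\triangleq\sup_{k\ge0}\,(-G_i(k))\quad\text{satisfies}\quad\mathbb P(U_i\ge x)\le e^{-x},\quad x\geq0. \tag{14}$$

Suppose that $\delta$ contains some $j\notin\mathcal M$. At most $m$ weights exceed $w_\tau^{(m+1)}$, and $w_\tau^j$ is one of them. So some $i\in\mathcal M$ has $w_\tau^i\le w_\tau^{(m+1)}$, and (6) yields

$$\gamma\le w_\tau^j-w_\tau^i\le C+U_j+U_i.$$

The variables $U_i$ and $U_j$ are independent, and each is stochastically dominated by a standard exponential variable. Thus $\mathbb P(U_i+U_j\ge x)\le(1+x)e^{-x}$. Summing over the $m(n-m)$ pairs gives the claim. ■

## Appendix C: Proof of Theorem 3

*Lower bound, for any selection rule.* By (3) and the Borel–Cantelli lemma,

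$$e_t\triangleq C+\max_i\max_{k\le t}|G_i(k)-J_ik|=o(t)\quad\text{a.s.}$$

Among the top $p$ nodes, either one lies outside $\mathcal M$ and has weight at most $e_t$, or one lies in $\mathcal M$ and has been measured at most $\frac1p\sum_{i\in\mathcal M}N_i(t)$ times. In either case,

$$w_t^{(p)}\le\frac{I_1}{p}\sum_{i\in\mathcal M}N_i(t)+e_t.$$

Considering the $m$ nodes of $\mathcal M$ together with the least measured node outside it gives

$$w_t^{(m+1)}\ge-\frac{I_0}{n-m}\sum_{j\notin\mathcal M}N_j(t)-e_t.$$

By (13), the gap in (8) is at most $t/D+2e_t$. Fatou's lemma now gives

$$\liminf_{\gamma\to\infty}\mathbb E\{\tau\}/\gamma\ge D. \tag{15}$$

*Counting measurements.* Let $V\triangleq C+\max_iU_i$, which is integrable by (14). By (6), weights in $\mathcal M$ never fall below $-V$, and weights outside $\mathcal M$ never exceed $V$. Since $p\le m$, at all times

$$w_t^{(p)}\ge-V,\qquad w_t^{(m+1)}\le V. \tag{16}$$

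For $x\ge0$, let $Z_i(x)$ be the number of $k\ge0$ with $G_i(k)\le x+C$. Each measurement of node $i$ starts from a different count $k$. Hence (6) implies:

- A node $i\in\mathcal M$ is measured at most $Z_i(x)$ times while its weight is at most $x$.
- A node $j\notin\mathcal M$ is measured at most $Z_j(x)$ times while its weight is at least $-x$.

Fix $0<\epsilon<\min\{I_0,I_1\}$, and let $b_i$ be the number of $k$ with $G_i(k)<(J_i-\epsilon)k$. Then $\mathbb E\{b_i\}<\infty$ by (3), and

$$Z_i(x)\le1+\frac{x+C}{J_i-\epsilon}+b_i. \tag{17}$$

*Upper bound in Case 2.* For $t<\tau$, the node to be measured has weight $w_t^{(m+1)}>w_t^{(p)}-\gamma$. By (16), this weight lies in $[-V-\gamma,V]$. Therefore

$$\tau\le\sum_{i\in\mathcal M}Z_i(V)+\sum_{j\notin\mathcal M}Z_j(\gamma+V).$$

By (17), $\mathbb E\{\tau\}\le(n-m)\gamma/(I_0-\epsilon)+O(1)$.

*Upper bound in Case 1.* The selection rule does not involve $\gamma$, so we let it run forever. By (16), a measured node always has weight at least $-V$. Each $j\notin\mathcal M$ is thus measured at most $Z_j(V)<\infty$ times. Consequently, a.s.,

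$$w_t^i=I_1N_i(t)+o(t)\quad\text{for every } i\in\mathcal N. \tag{18}$$

The $n-p$ nodes outside $\mathcal P(t)$ are not measured at time $t+1$, so $w_{t+1}^{(p+1)}\le w_t^{(p+1)}+\zeta_t$. By (7), $w_t^{(p+1)}\le o(t)$. Hence, by (18), all but the $p$ largest counts $N_i(t)$ are $o(t)$.

At each step, any given node is selected with conditional probability at most $1/p$. The strong law for bounded martingale differences shows that every count is at most $t/p+o(t)$. The counts sum to $t$, so each of the $p$ largest is $t/p+o(t)$. Thus, a.s.,

$$w_t^{(p)}-w_t^{(m+1)}\ge w_t^{(p)}-w_t^{(p+1)}\ge I_1t/p-o(t).$$

With $T=\lceil(1+\epsilon)p\gamma/I_1\rceil$, it follows that $\mathbf 1_{\{\tau>T\}}\to0$ a.s. as $\gamma\to\infty$.

It remains to pass to expectations. For $t<\tau$, the node of rank $p$ has weight in $[-V,\gamma+V]$, by (16). So there are at most $R\triangleq\sum_iZ_i(\gamma+V)$ times $t<\tau$ at which the next measurement goes to rank $p$. At every step this happens with conditional probability exactly $1/p$. Hence

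$$\mathbb E\{(\tau-T)^+\}=p\sum_{t\ge T}\mathbb P\big(\tau>t,\ \psi(t+1)\text{ has rank }p\text{ at time }t\big)\le p\,\mathbb E\{R\,\mathbf 1_{\{\tau>T\}}\}.$$

By (17), $R/\gamma$ is bounded by a single integrable variable for all $\gamma\ge1$. Dominated convergence gives $\mathbb E\{\tau\}\le T+o(\gamma)$.

*Optimality.* Letting $\epsilon\downarrow0$ in the two cases and using (15) proves (11). Together with Theorem 2, this bounds the optimal delay above by $D|\log\alpha|(1+o(1))$. Theorem 1 gives the matching lower bound, and (12) follows. ■

## Appendix D: Proofs of Lemmas 1 and 2

Let $S_i^\theta$ be the LLR of node $i$ for component $Q^\theta$, and let $\Theta$ be the component that generates the data. Put $r_i^\theta(k)\triangleq e^{S_i^\theta(k)-S_i^\Theta(k)}$. Then

$$L(B;\mathbf k)=\sum_{u\in B}S_u^\Theta(k_u)+\log\sum_\theta\pi_\theta\prod_{u\in B}r_u^\theta(k_u). \tag{19}$$

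The last term is at least $\log\pi_\Theta\ge-C$. Given $\Theta$, for $u\in\mathcal M$ the process $r_u^\theta$ is a nonnegative martingale of mean one. It therefore converges a.s. to a finite limit.

*Proof of Lemma 1:* Only the original weights need an argument. Taking $B=\emptyset$ in (5) gives the left side of (6). For any $B$, the quantity $e^{L_t(B\cup\{i\})-L_t(B)}$ is a weighted average of the numbers $e^{S_i^\theta(N_i(t))}$. Since $\max_\theta S_i^\theta\le S_i+C$, the right side follows.

If the nodes outside $\mathcal M$ are measured finitely often, then $r_u^\theta(N_u(t))$ converges for every node $u$. Thus the last term of (19) has a finite limit for every $B$, and so does $w_t^i-S_i^\Theta(N_i(t))$. The subtracted term changes only when $i$ is measured, which proves (7). ■

*Proof of Lemma 2:* The LLR $S_i$ is within $C$ of $\max_\theta S_i^\theta$, which gives (3) for $i\notin\mathcal M$. For $i\in\mathcal M$, use in addition that $\mathbb P(r_i^\theta(k)>e^{\epsilon k})\le e^{-\epsilon k}$.

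For $B=\mathcal M$, the last term of (19) is a.s. bounded above, uniformly in $\mathbf k$. Hence, for an a.s. finite $W$ that does not depend on $\mathbf k$,

$$L(\mathcal M;\mathbf k)-L(\mathcal M^{ij};\mathbf k)\le S_i^\Theta(k_i)-S_j^\Theta(k_j)+W.$$

Since $S_i^\Theta(k)/k\to I_1$ and $S_j^\Theta(k)/k\to-I_0$ a.s., (4) follows. ■

## Appendix E: Proof of Theorem 4

*The kernel.* Let $f_0=N(0,1)$, $g_1=N(0,\sigma^2)$, and $g_2=N(\mu,1)$, where $0<\sigma<1$ and $\mu^2=\sigma^2-1-\log\sigma^2$. Draw $\Theta\in\{1,2\}$ with $\mathbb P(\Theta=2)=\eta\in(0,1)$. Given $\Theta$, all samples from $\mathcal M$ are i.i.d. with pdf $g_\Theta$. Any two of them have covariance $\eta(1-\eta)\mu^2>0$.

With $I\triangleq\mu^2/2$, the Kullback–Leibler divergences are

$$\mathsf{KL}(g_1\|f_0)=\mathsf{KL}(g_2\|f_0)=\mathsf{KL}(f_0\|g_2)=I,\qquad\mathsf{KL}(g_1\|g_2)=2I,$$

$$K\triangleq\mathsf{KL}(f_0\|g_1)=\tfrac12(\sigma^{-2}-1+\log\sigma^2).$$

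Since $K/I\to\infty$ as $\sigma\to0$, we can fix $\sigma$ so that $K\ge(2m-1)I$.

Given $\Theta$, every random walk below has increments that are quadratic in Gaussian variables. By the Chernoff bound, its average after $k$ steps deviates from its drift by more than $\epsilon$ with probability exponentially small in $k$.

The kernel LLR of any sequence of samples is within a constant of the larger of the two component LLRs. For samples from outside $\mathcal M$, these have drifts $-K$ and $-I$. For samples from $\mathcal M$, given $\Theta$, they have drifts $I-\mathsf{KL}(g_\Theta\|g_\theta)$, of which the larger is $I$. Thus [1, (11)–(12)] hold for every sequence of nodes, with $I_0=I_1=I$. In particular, $D=\min\{p,n-m\}/I$. Claim 2 now follows from (15).

*A faster strategy.* Measure all $n$ nodes in rounds. There are $H=2\binom nm$ simple hypotheses $(\mathcal M',\theta)$. Put $h=\log(H/\alpha)$. Stop after the first round in which the log-likelihood of some $(\mathcal M',\theta)$ exceeds by at least $h$ that of every hypothesis with a different set. Output any $p$ nodes of $\mathcal M'$.

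Condition on $\Theta$. An error requires the likelihood ratio of some false hypothesis against the true one to reach $e^h$. By Ville's inequality, this has probability at most $He^{-h}=\alpha$.

The LLR of the true hypothesis against $(\mathcal M',\theta)$ is a random walk indexed by rounds. If $s=|\mathcal M\setminus\mathcal M'|\ge1$, its drift is

$$(m-s)\,\mathsf{KL}(g_\Theta\|g_\theta)+sI+s\,\mathsf{KL}(f_0\|g_\theta).$$

For $\Theta=1$, this equals $2mI$ when $\theta=2$ and is at least $I+K\ge2mI$ when $\theta=1$. For $\Theta=2$, it is at least $2I$. Denote these lower bounds by $\kappa_1=2mI$ and $\kappa_2=2I$.

Fix a small $\epsilon>0$. If sampling continues after round $k$, then one of these walks is below $h$. So either $k<h/(\kappa_\Theta-\epsilon)$, or one of the walks is below $(\kappa_\Theta-\epsilon)k$. The expected number of rounds of the second kind is finite and does not depend on $h$. Averaging over $\Theta$ and letting $\epsilon\downarrow0$ gives

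$$\mathsf{AD}\le c|\log\alpha|(1+o(1)),\qquad c=\frac{n}{2I}\left(\frac{1-\eta}{m}+\eta\right).$$

As $\eta\to0$, we have $c\to n/(2mI)<D$, which proves claim 1. If $n=2m$, the choice $\eta=1/m$ gives $c<2/I=2D/p$. ■

## Appendix F: Proof of Proposition 1

Let $g$ equal $2\beta$ on $[0,\frac12)$ and $2(1-\beta)$ on $[\frac12,1]$, and let $f_0(x)=g(1-x)$. Let the samples from $\mathcal M$ be i.i.d. with pdf $g$. Every measurement changes one weight by $\pm a$, where $a=\log(\beta/(1-\beta))$. Choose $\beta>1/2$ so that $2e^{-2a}>1$. We have $I_0=I_1$ and $q=2/3$, so Case 2 applies, and (9) gives $e^{-\gamma}=\alpha/3$.

Run the selection rule forever. Only rank four is measured, so $w_t^{(3)}$ is nondecreasing and, by induction, $w_t^{(1)}\le w_t^{(3)}+a$. By (16) and (17), the nodes in $\mathcal M$ are measured finitely often.

Some outside node is therefore measured infinitely often, and its weight tends to $-\infty$. It has rank four whenever it is measured, so eventually the other outside node is no higher at those times. Thus both outside nodes are measured infinitely often, and both weights tend to $-\infty$. After an a.s. finite time, the top three nodes are exactly $\mathcal M$ and their weights are constant.

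Since $\tau\to\infty$ as $\alpha\to0$, with probability tending to one both outside nodes are measured between that time and $\tau$. On this event $\delta=\mathcal M$. Each outside node had weight above $w_\tau^{(3)}-\gamma$ just before its last measurement preceding the stop. Hence $w_\tau^j-w_\tau^i\ge-\gamma-2a$ for all $i\in\mathcal M$ and $j\notin\mathcal M$. By (2),

$$\mathbb P_{\mathcal M^{ij}}(\delta=\mathcal M)\ge e^{-\gamma-2a}(1-o(1)).$$

Every set of three nodes is one swap away from six others, and declaring any of these is an error. Therefore

$$\mathsf{DE}(\Phi)\ge6e^{-\gamma-2a}(1-o(1))=2e^{-2a}\alpha(1-o(1)),$$

which exceeds $\alpha$ for small $\alpha$. ■
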